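# Subexponential Decomposition and Parsing for Nonlinear Tree Grammars of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learning and chart parsing both depend on splitting an input into a context and a substructure. We study this problem for grammars whose operations are arbitrary simply typed λ-terms, with no restriction on order, copying or deletion. At each fixed type, the decompositions of a tree of size $N$ can be packed into $2^{\tilde O(N^{2/3})}$ families of interchangeable parts. The language of each fixed grammar can be recognized in deterministic time $2^{\tilde O(N^{2/3})}$. The exponent $2/3$ does not grow with the order, and the result covers the whole IO hierarchy. Neither bound holds in general with an exponent below $1/2$. For packing this is unconditional, and for recognition it assumes the Exponential Time Hypothesis.

**Keywords:** Distributional learning, decomposition, nonlinear grammar, simply typed λ-calculus, IO hierarchy, subexponential algorithm

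## 1. Introduction

A distributional learner builds its hypotheses from the ways in which an example $T$ can be written as a context $C$ applied to a substructure $S$. Clark, Kanazawa, Kobele and Yoshinaka [3] give general learning algorithms under several assumptions, two of which are that these parts can be listed in polynomial time and that grammars can be parsed in polynomial time. They verify the assumptions for two restricted classes of copying tree grammars. They also show that a tree can contain exponentially many parts once all IO context-free tree grammars are allowed.

A long list may still have a short description. Let $S$ be a one-variable tree pattern, and let the context supply an argument $T'$ and insert the result into a pattern $U$, so that $T=U[S[T']]$. The two sides interact only through the subtrees $T'$ and $S[T']$ of $T$. Once these are fixed, any suitable context can be combined with any suitable substructure. The decompositions thus fall into at most $|T|^2$ *rectangles*, which are the items of a chart parser. The number of rectangles measures how much a context and a substructure really have to know about each other.

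We ask how large this number becomes when grammatical operations are arbitrary simply typed λ-terms. Such grammars are the tree-generating second-order abstract categorial grammars without the linearity condition. They include parallel multiple context-free grammars, IO context-free tree grammars, and every level of the IO hierarchy [4, 11].

Polynomial-time recognition is known for parallel multiple context-free grammars [18], IO macro grammars [1] and almost linear grammars [8]. Distributional learning has been extended to some almost linear grammars [9]. Beyond these classes, the known bounds are much weaker. The languages of the IO hierarchy lie in NP and in deterministic linear space [5], which gives time $2^{O(N)}$. We know of no better published time bound. For unrestricted λ-terms, membership is decidable [17, 11]. The NP-hardness results of [15, 5] rely on choices made separately in different copies of an object, which our grammars cannot do.

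We prove that at every fixed type, $2^{\tilde O(N^{2/3})}$ rectangles suffice for a tree of size $N$ (Theorem 3.12), and that every fixed grammar has a recognizer running in that time (Theorem 3.13). Here $\tilde O$ hides a power of $\log N$ that depends on the type or grammar. Conversely, for every $\epsilon>0$, some type requires $2^{N^{1/2-\epsilon}}$ rectangles (Theorem 4.2). Under the Exponential Time Hypothesis, some language in the IO hierarchy requires that much time (Theorem 4.3). We do not close the gap between $1/2$ and $2/3$.

The upper bound has three steps. We first transform the grammar so that every function duplicates every one of its arguments. We then show that such terms evaluate with only polylogarithmic nesting of calls. Finally, we write down the few parts of $C$ and $S$ that are executed often, and show that the remaining parts alternate in $T$ only $O(N^{2/3})$ times.

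## 2. Nonlinear Grammars in a General Setting

### 2.1. λ-Grammars

Types are built from a base type $o$ with $\to$ and $\times$. Each symbol of rank $r$ in a fixed ranked alphabet is a constant taking $r$ arguments of type $o$ to $o$. Terms are identified up to βη-equality, so the closed terms of type $o$ are the trees. A string is treated as a monadic tree with an end marker $\dashv$. Logarithms have base 2.

**Definition 2.1.** A *λ-grammar* has finitely many nonterminals, each with a type, and finitely many rules
$$X_0(M) \mathrel{:-} X_1(z_1),\dots,X_q(z_q).$$
Here $z_i$ has the type of $X_i$, and $M$ is any term of the type of $X_0$ with free variables among $z_1,\dots,z_q$. If each $X_i$ derives $S_i$, then $X_0$ derives $M[S_1/z_1,\dots,S_q/z_q]$. Some nonterminals of type $o$ are *initial*, and the trees they derive form the language of the grammar.

These are generalized context-free grammars in the sense of [3]. Their languages are closed under total deterministic macro tree transducers. To apply a transducer, replace $o$ by the product of the types of its states, and replace each input symbol by the term expressing its rules. They are likewise closed under taking yields.

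### 2.2. Packed Decompositions

**Definition 2.2.** A *decomposition* of a tree $T$ at type $\alpha$ is a pair of closed terms $C:\alpha\to o$ and $S:\alpha$ with $CS=T$. A *rectangle* is a set of decompositions of $T$ of the form $\mathbf C\times\mathbf S$. We write $\mathrm{cov}_\alpha(T)$ for the least number of rectangles that cover all decompositions of $T$ at $\alpha$.

This is the cover number of communication complexity [12].

## 3. An Upper Bound for Every Order

In this section we identify a tree $T$ with its prefix notation, a word of length $N$. We assume $N\ge 4$.

### 3.1. Preliminaries on Duplicating Terms

We use an auxiliary calculus of nonempty strings. Its types have the form $(A_1,\dots,A_r)\to s$, written $s$ when $r=0$. The *order* of $s$ is 0. Any other type has order one more than the largest order of an $A_i$. *Terms* $Q$, *expressions* $e$ and *atoms* $u$ are given by
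$$\begin{aligned}
Q&::=\lambda x_1\dots x_r.e &&(r\ge0),\\
e&::=u_1\cdots u_m &&(m\ge1),\\
u&::=a\ \mid\ x(Q_1,\dots,Q_r)\ \mid\ (\lambda x_1\dots x_r.e)(Q_1,\dots,Q_r)\ \mid\ \langle e\rangle_\ell .
\end{aligned}$$
Here $a$ is a letter, and applications are well typed and supply all arguments. The third kind of atom is a *redex* and requires $r\ge1$. It reduces to $e[\bar Q/\bar x]$, and its order is that of its abstraction. An expression substituted for an atom is spliced into the surrounding expression.

The fourth kind of atom is a *bracket* with label $\ell$. Brackets serve only for bookkeeping. The $Q_i$ are called *arguments*, but the content of a bracket is not an argument.

This is notation for simply typed terms: read $s$ as $o\to o$, juxtaposition as composition, and brackets as constants of type $s\to s$. Normal forms are therefore unique.

**Definition 3.1.** A variable is *repeated* in $e$ if it has two free occurrences in $e$, or a free occurrence inside an argument. A term is *duplicating* if in each subterm $\lambda\bar x.e$, every $x_i$ is repeated in $e$.

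For example, $\lambda x.xax$ and $\lambda x.g(x)$ are duplicating, while $\lambda x.axb$ is not.

**Lemma 3.2.** Duplicating terms are closed under substitution and reduction. Reduction of a duplicating term erases no bracket and no free variable, and a repeated free variable stays repeated.

*Proof:* Substitution does not affect the occurrences of bound variables. Consider a step from $(\lambda\bar x.e)(\bar Q)$ to $e[\bar Q/\bar x]$. An occurrence outside $\bar Q$ of a bracket, or of a variable other than $\bar x$, has one copy afterwards. If it was inside an argument, it still is. An occurrence inside $Q_i$ has at least two copies, or a copy inside an argument, because $x_i$ is repeated in $e$. All the claims follow. □

### 3.2. Translation into Duplicating Terms

A function that uses an argument only once can be cut at that point. Thus $\lambda x.axb$ can be stored as the pair $(a,b)$, with finite information on how to reassemble it. For linear grammars, this idea underlies Salvati's reduction of higher orders to first order [16]. We need a version that works in the presence of copying. The standard interpretation of λ-terms in presheaves [13] provides one.

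Let $\mathcal D$ be the following category. Its objects are finite lists of typed variables. An arrow $\Gamma\to\Theta$ is a tuple of bracket-free normal duplicating terms, with the types listed in $\Theta$ and with free variables in $\Gamma$. The free variables may be used any number of times. Composition is substitution followed by normalization. Identities are η-expansions of variables, which are duplicating. Concatenation of lists is a product.

Write $y\Theta=\mathrm{Hom}(-,\Theta)$. Call a presheaf on $\mathcal D$ *finitary* if it is isomorphic to a finite sum of presheaves $y\Theta$. Each $y\Theta$ is generated by one element, so a summand of a finitary presheaf is finitary.

**Lemma 3.3.** Finitary presheaves are closed under finite products and exponentials.

*Proof:* Products distribute over sums, and $y\Theta\times y\Theta'\cong y(\Theta,\Theta')$. This settles products.

Let $E_\Theta(\Gamma)$ consist of the empty expression together with all bracket-free normal duplicating expressions with free variables in $\Gamma,\Theta$. In such an expression, each variable of $\Theta$ is absent, repeated, or present but not repeated. In the last case, its only occurrence is as the head of a top-level atom.

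Substituting for $\Gamma$ and normalizing preserves each of these three conditions, by Lemma 3.2 and this last remark. It also preserves emptiness and nonemptiness. The conditions therefore split $E_\Theta$ into finitely many summands. In particular, for $B=(\bar A)\to s$,
$$\mathrm{Hom}((-,\Theta),B)\ \text{ is a summand of }\ E_{\Theta,\bar A}. \tag{1}$$

We show that $E_\Theta$ is finitary, by induction on the total size of the types in $\Theta$. The empty expression gives the summand $y\varnothing$. Each other summand falls under one of three cases.

*Case 1.* All variables of $\Theta$ are repeated. Abstracting them identifies the summand with $y((\Theta)\to s)$.

*Case 2.* Some $x\in\Theta$ is absent. We have a summand of $E_{\Theta'}$, where $\Theta'$ is $\Theta$ without $x$.

*Case 3.* Some $x\in\Theta$, of type $(B_1,\dots,B_r)\to s$, is present but not repeated. The expression is then uniquely $e_0\,x(Q_1,\dots,Q_r)\,e_1$, with $x$ absent from $e_0$, $e_1$ and $\bar Q$. This decomposition commutes with substitution for $\Gamma$. We therefore have a summand of
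$$E_{\Theta'}\times E_{\Theta'}\times\prod_i\mathrm{Hom}((-,\Theta'),B_i).$$
The argument types of $B_i$ are together smaller than the type of $x$. By (1) and the induction hypothesis, every factor is finitary.

Finally, $(y\Theta\Rightarrow F)(\Gamma)=F(\Gamma,\Theta)$ for every presheaf $F$. Hence
$$\Big(\sum_i y\Theta_i\Rightarrow\sum_j y\Xi_j\Big)\ \cong\ \prod_i\sum_j\prod_{B\in\Xi_j}\mathrm{Hom}((-,\Theta_i),B),$$
which is finitary by (1). □

A *tuple grammar* assigns a list $\Theta_X$ to each nonterminal $X$, with the one-element list $(s)$ for initial nonterminals. Its rules are arrows $\bar R:(\Theta_{X_1},\dots,\Theta_{X_q})\to\Theta_{X_0}$ in which every variable of the source occurs. It derives tuples of closed terms by substitution and normalization.

**Lemma 3.4.**

(i) For each type $\alpha$ there are lists $\Theta_1,\dots,\Theta_p$ with the following property. Each closed $S:\alpha$ determines an index $i$ and an arrow $\bar S:\varnothing\to\Theta_i$. Each closed $C:\alpha\to o$ determines arrows $C_j:\Theta_j\to(s)$ for all $j$. The tree $CS$ is the normal form of $C_i[\bar S]$.

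(ii) Every λ-grammar has the same language as some tuple grammar.

*Proof:* Interpret $o$ as $y(s)$, and a symbol $f$ of rank $r$ as the map $(e_1,\dots,e_r)\mapsto f e_1\cdots e_r$. Presheaves form a cartesian closed category, so this extends to an interpretation of all λ-terms that respects βη-equality. A tree denotes its prefix notation. Every type denotes a finitary presheaf, by Lemma 3.3.

By the Yoneda lemma, a map $\sum_i y\Theta_i\to\sum_j y\Xi_j$ is a finite table, giving for each $i$ an index $j$ and an arrow $\Theta_i\to\Xi_j$. This proves (i).

For (ii), split each nonterminal according to the index of its value, and replace each rule by the entries of its table. Unused variables are then removed as in [18]. Index each nonterminal further by a subset of its components. In each rule, keep the selected components of the result, and select for each premise exactly the variables that occur in them. Every complete derivation receives such indices from the root downwards, and its result is unchanged. □

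A *cut* of $T$ at $\Theta$ is a pair of arrows $C:\Theta\to(s)$ and $\bar S:\varnothing\to\Theta$ such that every variable of $\Theta$ occurs in $C$ and $C[\bar S]$ normalizes to $T$. By Lemma 3.2, every node in a derivation of $T$ by a tuple grammar determines a cut.

### 3.3. The Depth of Evaluation

The *height* of a term is the length of its longest chain of nested atoms. Its *weight* is defined by
$$\begin{gathered}
w(a)=1,\qquad w(u_1\cdots u_m)=\sum_i w(u_i),\qquad w(\lambda\bar x.e)=w(\langle e\rangle_\ell)=w(e),\\
w(x(\bar Q))=\max\{1,2w(Q_1),\dots,2w(Q_r)\},\\
w(Q(\bar Q))=\max\{w(Q),2w(Q_1),\dots,2w(Q_r)\}.
\end{gathered}$$
A subterm weighs at most as much as the whole term, and at most half as much if it lies inside an argument.

**Lemma 3.5.** We have $w(e[\bar Q/\bar x])\ge w(e)$. If $x_i$ is repeated in $e$, then also $w(e[\bar Q/\bar x])\ge2w(Q_i)$. Consequently, a closed duplicating expression whose normal form has $N$ letters has weight at most $N$.

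*Proof:* The first inequality follows by induction on $e$. The second is immediate if $x_i$ occurs inside an argument. Otherwise $x_i$ has two occurrences outside all arguments. The paths to them separate at a concatenation, where weights are added.

Thus reduction never decreases the weight of a duplicating term. The weight of a closed normal expression is its number of letters. □

We normalize in *rounds*. A round contracts all redexes of the highest order present, innermost first. It contracts each of them once and creates only redexes of lower order.

**Lemma 3.6.** Let $e$ be a closed duplicating expression of height $h$ whose normal form has $N$ letters. After one round, the height is at most $h^2(1+\log N)$.

*Proof:* Call the redexes of highest order *lets*, and their arguments *definitions*. For an occurrence $M$ of a subterm of $e$, obtain $\hat M$ by contracting the lets in $M$ and replacing each variable bound by an outer let with $\hat Q$, where $Q$ is its definition. The round produces $\hat e$, and $w(\hat e)\le N$.

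A chain of nested atoms in $\hat e$ is traced by a walk in $e$. The walk moves downwards and enters the body of every let it meets. At an atom headed by a let-bound variable, it either enters an argument or *jumps* to the definition of that variable. Each stretch without a jump contributes at most $h$ atoms.

Put $M_0=e$, and let $M_1,M_2,\dots$ be the definitions jumped to. Since $\hat M_i$ contains a copy of $\hat M_{i+1}$, the weights $w(\hat M_i)$ do not increase. Let $\rho$ be the let to which $M_{i+1}$ belongs.

*Case 1.* $\rho$ lies inside $M_i$. Then the walk has passed through $\rho$, so $\hat M_i$ contains $\hat\rho$. The variable in question is repeated in the body of $\rho$, and remains so when the inner lets are contracted. By Lemma 3.5, $w(\hat M_i)\ge w(\hat\rho)\ge 2w(\hat M_{i+1})$. This case occurs at most $\log N$ times.

*Case 2.* $\rho$ lies outside $M_i$. Then its body contains the let to which $M_i$ belongs. This case occurs at most $h-1$ times in succession.

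The first jump falls under Case 1. There are thus at most $h\log N$ jumps, and the chain has at most $h(1+h\log N)$ atoms. □

Given a cut $(C,\bar S)$, enclose every occurrence $u$ of an atom in $C$ or $\bar S$ in a bracket labeled $u$. Then substitute and normalize. We call the result the *trace*. It is an ordered forest of brackets whose leaves spell $T$. We define the trace of $C[\bar R[\bar S]]$ in the same way, where $\bar R$ is a rule and $\bar S$ collects the values of its premises.

From now on, constants may depend on the alphabet and on the lists of types involved.

**Lemma 3.7.** There is a bound $H=(\log N)^{O(1)}$ with the following property. Let $e$ be $C[\bar S]$ or $C[\bar R[\bar S]]$, where every substituted variable occurs and $e$ normalizes to $T$. Then the trace has height at most $H$ and at most $NH$ brackets. Every reduct of $e$ has at most $NH$ atoms.

*Proof:* Each of the normal terms from which $e$ is assembled has weight at most $N$, and hence height at most $1+\log N$. With brackets added, $e$ has height $O(\log N)$. All types in it are subtypes of the fixed ones, so a constant number of rounds suffices. Lemma 3.6 gives $H$. Every bracket of the trace contains a letter, so there are at most $NH$ brackets.

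The number of brackets never decreases under reduction. In a reduct of the bracketed expression, every atom other than a bracket is the sole content of a bracket. The last claim follows. □

By *bounded normalization* we mean normalizing in rounds, and giving up if the term ever has more than $2NH$ atoms. It takes polynomial time, whether or not the term is duplicating.

### 3.4. Certificates

We call the context *side 0* and the substructure *side 1*. A *masking* of side $i$ encloses some disjoint, non-nested runs of consecutive atoms in brackets labeled $i$. Let $\pi_i$ replace each outermost $i$-bracket, with its content, by a new letter $\square_i$, called a *box*. This amounts to substituting a constant function for the bracket, so $\pi_i$ commutes with normalization.

Divide a word into *segments* by cutting just before each box whose index differs from that of the previous box. A segment *belongs* to side 0 if it contains $\square_0$, and to side 1 otherwise.

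**Definition 3.8.** A *certificate* for $T$ at $\Theta$ consists of a normal expression $K$ over $\Theta$, a tuple $\bar L$ of closed normal terms of types $\Theta$, and a factorization $T=T_1\cdots T_t$. The terms are bracket-free, may contain boxes, and need not be duplicating. The *size* of the certificate is $t$ plus the number of atoms in $K$ and $\bar L$.

A tuple $\bar S$ *accepts* the certificate if it has a masking $\bar S'$ such that:

1. $\pi_1(\bar S')=\bar L$;
2. bounded normalization of $K[\bar S']$ succeeds, and its result $V$ has no $\square_0$ inside a bracket;
3. $\pi_1(V)$ has $t$ segments, and whenever the $j$th belongs to side 1, the corresponding part of $V$ spells $T_j$.

Acceptance by a context $C$ is defined symmetrically, using a masking $C'$ with $\pi_0(C')=K$ and the normal form of $C'[\bar L]$.

**Lemma 3.9.** If $C$ and $\bar S$ accept the same certificate for $T$, then $C[\bar S]$ normalizes to $T$.

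*Proof:* Take maskings $C'$ and $\bar S'$ that witness acceptance, and let $F$ be the normal form of $C'[\bar S']$. The tuple has checked $\pi_0(F)$, and the context has checked $\pi_1(F)$. Both take their segments from the word $\pi_0\pi_1(F)$, whose letters correspond to the top-level atoms of $F$.

By condition 2, a top-level 1-bracket of $F$ contains no 0-bracket, so it appears unchanged in $\pi_0(F)$. The same holds with the sides exchanged. By condition 3, the $j$th segment of $F$ spells $T_j$ for every $j$. □

To find small certificates, we use the fact that the two sides see each other through a fixed type. The proof uses finite models, as in [17, 11]. The counting that follows is in the spirit of the theorem of Gurski and Wanke on graphs of bounded clique-width without large bicliques [6].

**Lemma 3.10.** Color the atoms of a cut with two colors. Fix a first-order property of ordered forests with two distinguished sets of nodes, which may refer to colors, ancestry and left-to-right order. For atoms $u,v$ on opposite sides, let $\varphi(u,v)$ say that the trace has this property when the $u$-brackets and the $v$-brackets are distinguished. Then the atoms can be partitioned into $O(1)$ classes, each within one side, such that $\varphi(u,v)$ depends only on the classes of $u$ and $v$.

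*Proof:* Relabel each bracket by its color and by whether it is distinguished first, second or not at all. Agreement on sentences of a fixed quantifier rank is a congruence of finite index for concatenation and bracketing. Interpret $s$ by the finite quotient, and the other types by full function spaces. Reduction preserves this interpretation.

The labeled tuple denotes an element of a finite set determined by $\Theta$. The labeled context denotes a function from that set to the quotient. These two values determine $\varphi(u,v)$. Classify each atom by its side and by the two values that side takes when the atom is distinguished first or second. □

**Lemma 3.11.** For every cut $(C,\bar S)$ of $T$, some certificate of size $\tilde O(N^{2/3})$ is accepted by both $C$ and $\bar S$.

*Proof:* Put $\theta=\lceil N^{1/3}\rceil$. Call an atom *light* if it labels at most $\theta$ brackets of the trace, and *heavy* otherwise. There are at most $NH/\theta$ heavy atoms.

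Call $u$ *exposed* if some $u$-bracket contains a bracket of a light atom of the other side. Apply Lemma 3.10 to the property that some $u$-bracket contains a $v$-bracket. Choose one light atom from each class that has one. The chosen atoms label $O(\theta)$ brackets, and every exposed atom labels an ancestor of one of these. Hence there are $O(\theta H)$ exposed atoms.

Call an atom *public* if it is heavy or exposed, or if it contains such an atom in $C$ or $\bar S$. Call the other atoms *private*. Since $C$ and $\bar S$ have height $O(\log N)$, the number of public atoms is
$$O\big((N/\theta+\theta)H\log N\big)=\tilde O(N^{2/3}).$$

Mask the maximal runs of outermost private atoms on both sides, obtaining $C'$ and $\bar S'$. Put $K=\pi_0(C')$ and $\bar L=\pi_1(\bar S')$. Arities are bounded and no two boxes in these terms are adjacent, so they have $\tilde O(N^{2/3})$ atoms. Factor $T$ according to the segments of the normal form of $C'[\bar S']$.

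Both sides accept. Private atoms are light and not exposed, so no mask bracket in this normal form contains a mask bracket of the other side. It remains to check that bounded normalization succeeds. Every reduct of $K[\bar S']$ or $C'[\bar L]$ is the image under $\pi_0$ or $\pi_1$ of a reduct of $C'[\bar S']$. By Lemma 3.7, the latter has at most $NH$ atoms other than brackets. It also has at most $NH$ mask brackets, since each acquires a child of its own when the brackets of the trace are added.

Finally we bound the number of segments. List the outermost brackets of private atoms in the trace from left to right. Let $\varphi(u,v)$ say that a $u$-bracket is immediately followed in this list by a $v$-bracket, and apply Lemma 3.10 again.

Suppose that $\varphi(u,v)$ holds for atoms on opposite sides. Then $\varphi(u',v)$ holds for every $u'$ in the class of $u$. The atom $v$ is light, and each of its brackets has at most one predecessor in the list. So the class of $u$ has at most $\theta$ members.

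Hence only $O(\theta)$ atoms can come just before a change of side. Each of them is light, so there are $O(\theta^2)$ changes of side and $O(N^{2/3})$ segments. □

Call a certificate *small* if it meets the bound of Lemma 3.11. Each atom and each position in $T$ can be written with $O(\log N)$ bits, so there are $2^{\tilde O(N^{2/3})}$ small certificates.

**Theorem 3.12.** For every fixed ranked alphabet and type $\alpha$, every tree $T$ of size $N$ satisfies $\mathrm{cov}_\alpha(T)\le 2^{\tilde O(N^{2/3})}$.

*Proof:* Use the translation of Lemma 3.4(i). Choose an index $i$, a sublist $\Theta$ of $\Theta_i$, and a small certificate at $\Theta$. Take all $C$ such that $C_i$ has exactly the free variables $\Theta$ and accepts. Take all $S$ of index $i$ whose components in $\Theta$ accept. These form a rectangle by Lemma 3.9. The rectangles cover all decompositions by Lemma 3.11. □

### 3.5. The Recognition Algorithm

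Algorithm 1 keeps one derivable tuple for each certificate, as in the method of representative families [14].

**Algorithm 1** Recognizer for a fixed tuple grammar.

```
Input: a word T
create an empty cell (X, c) for each nonterminal X
    and each small certificate c for T at Θ_X;
repeat
    for each rule, with left-hand side X, and each choice
            of stored tuples for its premises do
        compute the resulting tuple S by bounded normalization;
        if this succeeds then
            store S in each empty cell (X, c) such that S accepts c;
until no cell changes;
accept iff T is stored for an initial nonterminal.
```

**Theorem 3.13.** The language of every fixed λ-grammar can be recognized in deterministic time $2^{\tilde O(N^{2/3})}$.

*Proof:* Pass to a tuple grammar by Lemma 3.4 and run Algorithm 1. Every stored tuple is derivable, so the algorithm accepts only members of the language.

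Conversely, take a derivation of $T$ and consider the final contents of the cells. We process the nodes from the leaves upwards. At each node we replace its subderivation by one whose value is stored, while keeping the overall result $T$.

Suppose that the children of a node labeled $X$ have stored values, and let $(C,\bar S)$ be the cut at that node. By Lemma 3.7, bounded normalization computes $\bar S$ from those values. By Lemma 3.11, $C$ and $\bar S$ accept a common small certificate $c$. The cell $(X,c)$ is therefore not empty. By Lemma 3.9, a derivation of its content can replace that of $\bar S$. At the root, the stored value is $T$.

Stored tuples have polynomial size. Acceptance can be tested by trying all maskings with $\tilde O(N^{2/3})$ runs, of which there are $2^{\tilde O(N^{2/3})}$. The number of cells has the same bound, every pass but the last fills a cell, and rules have boundedly many premises. The time bound follows. □

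**Corollary 3.14.** The same time bound holds for every language in the IO hierarchy. It also holds for the image of a fixed regular tree language under any fixed composition of total deterministic macro tree transducers, and for the yield of that image.

## 4. A Lower Bound in the IO Hierarchy

### 4.1. Tables and Tests

We return to ordinary λ-terms, with strings of type $s=o\to o$, concatenation $\cdot$ and empty string $\varepsilon$. Fix $d\ge1$ and put
$$\nu=s\to s,\qquad \beta=\nu^{d+1}\to\nu,\qquad \alpha=\beta\to s,$$
where the $d+1$ arguments $\bar x=x_0\dots x_d$ are taken one after another. The number $j$ is represented by $\lambda z.z^j$, of type $\nu$. Consider the following rules, where $0\le i\le d$:
$$\begin{aligned}
&\mathit{Num}(\lambda z.\varepsilon)\mathrel{:-}\,, &&\mathit{Num}(\lambda z.\,z\cdot xz)\mathrel{:-}\mathit{Num}(x),\\
&\mathit{Mon}(\lambda\bar xz.z)\mathrel{:-}\,, &&\mathit{Mon}(\lambda\bar xz.\,x_i(\mu\bar xz))\mathrel{:-}\mathit{Mon}(\mu),\\
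&\mathit{Tab}(\lambda\bar xz.\varepsilon)\mathrel{:-}\,, &&\mathit{Tab}(\lambda\bar xz.\,\mu\bar xz\cdot B\bar xz)\mathrel{:-}\mathit{Mon}(\mu),\mathit{Tab}(B),\\
&\mathit{Test}(\lambda B.\varepsilon)\mathrel{:-}\,, &&\mathit{Test}(\lambda B.\,B\bar x'(B\bar xa\cdot b)\cdot AB)\mathrel{:-}\mathit{Num}(\bar x),\mathit{Num}(\bar x'),\mathit{Test}(A).
\end{aligned}$$
Here $\mathit{Num}(\bar x)$ abbreviates $d+1$ premises.

A *table* $B:\beta$ is a list of monomials. Their sum is a polynomial $P$ with coefficients in $\mathbb N$, and $B\bar xz=z^{P(\bar x)}$. A *test* $A:\alpha$ is a list of pairs $(p_j,p'_j)$ of points in $\mathbb N^{d+1}$, and
$$AB=\prod_j\big(a^{P(p_j)}b\big)^{P(p'_j)}. \tag{2}$$

With new letters $c_0,\dots,c_d$, $[$, $]$ and $\#$, define
$$\ulcorner B\urcorner=B(\lambda z.c_0\cdot z)\cdots(\lambda z.c_d\cdot z)\,b\cdot\#,\qquad
\ulcorner A\urcorner=A\big(\lambda\bar xz.\,[\,\cdot x_0c_0\cdots x_dc_d\cdot z\cdot\,]\big)\cdot\#.$$
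The first string prints the monomials of $B$, and the second prints the points of $A$ in unary. These *codes* therefore determine the table and the test.

The lower bounds rest on the next theorem, whose proof is in Appendix A. It says that a test can recognize one table among many, using a very short output, while revealing nothing about the others.

**Theorem 4.1.** Fix an integer $c\ge1$ and let $d=4c+4$. For all large $n$, one can compute in time polynomial in $n$ tests $A_1,\dots,A_{2n}$, tables $B_1,\dots,B_{2n}$, and distinct strings $Z,Z'$ of equal length such that
$$A_uB_v=\begin{cases}Z&\text{if }u\ne v,\\ Z'&\text{if }u=v.\end{cases}$$
The strings $Z$, $\ulcorner A_u\urcorner$ and $\ulcorner B_v\urcorner$ have length at most $n^{1/c+o(1)}$.

### 4.2. Packing and Recognition

Given $0<\epsilon<1/2$, choose $c\ge1/\epsilon$. Then
$$(2+1/c)(1/2-\epsilon)<1. \tag{3}$$
We identify $1,\dots,2n$ with the literals over $n$ Boolean variables.

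**Theorem 4.2.** For every $\epsilon>0$ there is a type $\alpha$ such that $\mathrm{cov}_\alpha(T)\ge2^{|T|^{1/2-\epsilon}}$ for infinitely many strings $T$ over $\{a,b\}$.

*Proof:* Let $T=Z^{n^2}$. For each truth assignment $\sigma$, put
$$S_\sigma=\lambda B.\prod_{u\text{ false in }\sigma}A_uB,\qquad C_\sigma=\lambda A.\Big(\prod_{v\text{ true in }\sigma}AB_v\Big)\dashv.$$
Then $C_\sigma S_\tau=T$ exactly when no literal is true in $\sigma$ and false in $\tau$, that is, when $\sigma=\tau$. No rectangle contains two of the $2^n$ decompositions $(C_\sigma,S_\sigma)$. Since $|T|\le n^{2+1/c+o(1)}$, the claim follows from (3). □

By the sparsification lemma [7], the Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with at most $n$ variables and at most $n$ clauses cannot be decided in time $2^{o(n)}$. We number the IO hierarchy as in [4], with the context-free languages at level 1.

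**Theorem 4.3.** For every $\epsilon>0$ there is an NP-complete language at level 5 of the IO hierarchy that cannot be recognized in time $2^{O(N^{1/2-\epsilon})}$ unless ETH fails.

*Proof:* Add a letter $\diamond$, nonterminals $\mathit{Var}$ and $\mathit{Cl}$ of type $\alpha\to s$, and an initial nonterminal $\mathit{Start}$. For $i\in\{1,2\}$ and $j\in\{1,2,3\}$, add the rules
$$\begin{aligned}
&\mathit{Start}(X(\lambda B.\varepsilon)\dashv)\mathrel{:-}\mathit{Var}(X),\\
&\mathit{Var}\big(\lambda A.\,\ulcorner A_1\urcorner\ulcorner A_2\urcorner\cdot X(\lambda B.\,AB\cdot A_iB)\big)\mathrel{:-}\mathit{Test}(A_1),\mathit{Test}(A_2),\mathit{Var}(X),\\
&\mathit{Var}(\lambda A.\,\diamond\cdot YA)\mathrel{:-}\mathit{Cl}(Y),\\
&\mathit{Cl}\big(\lambda A.\,\ulcorner B_1\urcorner\ulcorner B_2\urcorner\ulcorner B_3\urcorner\cdot AB_j\cdot\#\cdot YA\big)\mathrel{:-}\mathit{Tab}(B_1),\mathit{Tab}(B_2),\mathit{Tab}(B_3),\mathit{Cl}(Y),\\
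&\mathit{Cl}(\lambda A.\varepsilon)\mathrel{:-}.
\end{aligned}$$

Counting from $o$, the types $s,\nu,\beta,\alpha,\alpha\to s$ have orders $1,\dots,5$. Each type lists its arguments by nonincreasing order, and no argument contains a free variable of lower order than its own. The two uses of $A_i$ or $B_j$ can be obtained by passing it as a parameter to an auxiliary nonterminal of order 5. So this is a level-5 IO grammar in λ-notation.

A string of its language begins with a list of pairs of test codes. After $\diamond$ comes a list of triples of table codes, each followed by a string $w\#$ with $w\in\{a,b\}^*$. A string of this shape is in the language exactly when one can select a test from each pair and a table from each triple so that each $w$ is the concatenation of the selected tests applied to the table selected for $w$.

The language is in NP. We guess the selections, evaluate the polynomials in binary, and expand (2) only after checking the lengths.

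Now take a 3-CNF formula with $n$ variables and at most $n$ clauses, adding unused variables if necessary. For each variable, write the codes of the tests that Theorem 4.1 gives for its two literals. Write $\diamond$. For each clause, write the codes of the tables of its three literals, followed by $Z^n\#$.

The resulting string is in the language exactly when the selections can be made so that no selected test and selected table belong to the same literal. Reading the selected tests as the false literals, this says that the formula is satisfiable.

The reduction takes polynomial time, and its output has length at most $n^{2+1/c+o(1)}$. By (3), a recognizer within the stated bound would decide satisfiability in time $2^{o(n)}$. □

**Corollary 4.4.** Unless $\mathrm P=\mathrm{NP}$, no class of generalized context-free grammars with polynomial-time universal recognition (Assumption 4 of [3]) contains a grammar for this language, whatever objects and operations the class uses.

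## 5. Conclusion

For IO context-free tree grammars, the exponential number of decompositions hides a polynomial structure. At higher types, no such packing exists in general. The obstruction already appears within the IO hierarchy, and unless $\mathrm P=\mathrm{NP}$, no change of formalism brings all of that hierarchy under the assumptions of [3]. The cost of nonlinearity nevertheless has a ceiling: at every fixed order, both packing and recognition are possible within $2^{\tilde O(N^{2/3})}$.

The best exponent for packing lies between $1/2$ and $2/3$, and under ETH so does the best exponent for recognition. Our upper bound balances $N/\theta$ heavy atoms against $\theta^2$ changes of side. A shorter description of the positions of these changes would lower it. We expect the true exponent to be $1/2$, but have not proved this.

## A. Tests That Recognize a Single Table

We first compute a conjunction of bits using only concatenation and powers. We then show how a table can supply the bits. We write $[\![\psi]\!]$ for 1 if $\psi$ holds and 0 otherwise.

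An *instruction* on bits $b_1,\dots,b_k$ is a triple $(w,i,g)$, where $w\in\{1,2\}^+$, $1\le i\le k$ and $g:\{0,1\}\to\{1,2\}$. Its value is $w^{g(b_i)}$. A *program* is a list of instructions, and its value is the concatenation of theirs. This is a special case of programs over monoids [2]. Identities between powers that hold only for some exponents were used in a related way by Karhumäki and Plandowski [10].

**Lemma A.1.** For each $k\ge1$ there are distinct words $O_k,I_k$ of length at most $(16k)^k$, each a permutation of the other, and a program whose value is $I_k$ if all $k$ bits are 1 and $O_k$ otherwise.

*Proof:* For $0\le j\le r\le k$ we construct a program $\Pi_{r,j}$ whose value is $I_r$ if $b_1+\dots+b_r=j$, and $O_r$ otherwise. Start with $O_0=1$, $I_0=2$ and a constant program.

Given stage $r$, write $O=O_r$ and $I=I_r$. For $0\le t\le r+1$, put $\delta_j=[\![j+b_{r+1}=t]\!]$, which depends on one bit only. Define
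$$\Pi_{r+1,t}=\prod_{i=1}^r(O^4)^{2-b_i}\ \cdot\ \prod_{j=0}^r\big(O^{1+\delta_j}\,\Pi_{r,j}\,O^{2-\delta_j}\big)\ \cdot\ \prod_{i=1}^r(O^4)^{1+b_i}.$$

Let $h=b_1+\dots+b_r$. The first product is $O^{8r-4h}$ and the last is $O^{4r+4h}$. Every factor of the middle product is $O^4$, except the one with $j=h$. The value is therefore
$$O^{8r+1+\delta_h}\,I\,O^{8r+2-\delta_h}.$$
Let $O_{r+1}$ and $I_{r+1}$ be this word for $\delta_h=0$ and $\delta_h=1$, respectively. They are permutations of each other. They differ because $O$ and $I$ are distinct words of equal length. The length has grown by the factor $16r+4\le16k$. □

The next lemma is an interpolation result with nonnegative coefficients.

**Lemma A.2.** Fix $d$, and let $J=\{0,\dots,m-1\}^d$. There are a positive integer $D=2^{O(m^3)}$ and points $p_r\in\{1,\dots,D\}^{d+1}$, for $r\in J$, with the following property. For every $y\in\{1,2\}^J$, some polynomial $P_y$ with coefficients in $\mathbb N$ satisfies $P_y(p_r)=Dy_r$ for all $r$. Its degree is at most $dm$, and its coefficients sum to at most $2D$. These objects are computable in time polynomial in $m$.

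*Proof:* Put $R=10d+1$. Let $G_1$ be the $m\times m$ matrix with entries $R^{-(i-j)^2}$, and let $G$ be its $d$th tensor power. Thus $G_{r,t}=R^{-|r-t|^2}$, with the Euclidean norm. The diagonal entries of $G$ are 1, and its row sums are at most $(1+2/(R-1))^d<5/4$.

So $G=\mathrm{Id}+E$ with $\|E\|_\infty<1/4$, and $G$ is invertible. The vector $\xi=G^{-1}y$ satisfies $\|\xi\|_\infty\le8/3$. Since $\xi=y-E\xi$, all its entries are positive.

The matrix $R^{m^2}G_1$ is integral. Let $q$ be the absolute value of its determinant, so that $1\le q\le m!\,R^{m^3}$. Then $qG_1^{-1}$ is integral, and hence so is $q^d\xi$. With $h=dm^2$, put
$$\begin{gathered}
D=q^dR^{2h},\qquad p_r=\big(R^{h-|r|^2},R^{2r_1},\dots,R^{2r_d}\big),\\
P_y=x_0\sum_{t\in J}q^d\xi_t\,R^{h-|t|^2}x_1^{t_1}\cdots x_d^{t_d}.
\end{gathered}$$
Then $P_y(p_r)=D\,(G\xi)_r=Dy_r$. The sum of the coefficients is $P_y(1,\dots,1)\le P_y(p_r)\le2D$. The computation is linear algebra on matrices of size $m^d$. □

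**Proof of Theorem 4.1:** Put
$$\ell=\lceil\log 2n\rceil,\qquad k=\Big\lceil\frac{\ell}{c\log\ell}\Big\rceil,\qquad m=\lceil\ell^{1/4}\rceil.$$
Represent each index $u$ by a different sequence of $k$ digits $u_1,\dots,u_k$ in base $\ell^c$. Take the program of Lemma A.1 and the integer $D$ of Lemma A.2. Then $(16k)^k\le n^{1/c+o(1)}$ and $D=n^{o(1)}$.

Consider the triples $(i,\delta,g)$, where $1\le i\le k$, $\delta$ is a digit and $g:\{0,1\}\to\{1,2\}$. For large $n$ there are $4k\ell^c\le\ell^{c+1}\le m^d$ of them, so we may treat them as elements of $J$. Let $B_v$ be a table for $P_y$, where
$$y_{(i,\delta,g)}=g([\![v_i=\delta]\!])$$
and the other entries of $y$ are 1.

Fix $u$, and put $b_i=[\![u_i=v_i]\!]$. For any $f,g:\{0,1\}\to\{1,2\}$, the pair of points $(p_{(i,u_i,f)},p_{(i,u_i,g)})$ does not depend on $v$. By (2), it contributes to the value of a test on $B_v$ the factor
$$\big(a^{Df(b_i)}b\big)^{Dg(b_i)}. \tag{4}$$

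Define an injective homomorphism $\gamma$ by $\gamma(j)=(a^{Dj}b)^{2D}$ for $j=1,2$. Consider an instruction $(w,i,g)$. For $1\le t\le2|w|$ and $\zeta\in\{0,1\}$, let $f_t(\zeta)$ be the $\lceil t/2\rceil$th letter of $w$ if $g(\zeta)=1$, and the $t$th letter of $ww$ if $g(\zeta)=2$. Then
$$\gamma\big(w^{g(b_i)}\big)=\prod_{t=1}^{2|w|}\big(a^{Df_t(b_i)}b\big)^{Dg(b_i)}.$$
Indeed, when $g(b_i)=1$, two consecutive factors produce the image of one letter of $w$. When $g(b_i)=2$, each factor produces the image of one letter of $ww$.

Let $A_u$ be the test obtained by replacing each instruction of the program with these $2|w|$ factors of the form (4). Put $Z=\gamma(O_k)$ and $Z'=\gamma(I_k)$. These strings are distinct and have equal length. All the bits $b_i$ are 1 exactly when $u=v$, so $A_uB_v$ has the required value.

Each test has at most $2|O_k|$ pairs of points, with coordinates at most $D$. Each table has at most $2D$ monomials, of degree at most $dm$. Finally, $|Z|\le2D(2D+1)|O_k|$. These bounds give the stated lengths, and all the constructions take time polynomial in $n$. □
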